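# How Far Does the Worst-Case Kernel Move During a Conservative Policy Update?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The improvement bound behind robust conservative policy iteration penalizes every change of the worst-case transition kernel. We determine how much change a single update can accumulate. If the rewards carry independent noise of size σ, an update with step size α moves the kernel by a total of $\mathcal O(\sqrt{\alpha/\sigma})$ in expectation, up to polynomial factors in the size of the model and the horizon. This holds for every compact (s,a)-rectangular uncertainty set, even when the update follows the greedy policy of the noisy model. A six-state example attains the rate, and the exponent 1/2 remains optimal for KL and χ² balls of any fixed radius. The same exponent governs the choice of step size: tuning k step sizes to accuracy ε takes $\tilde{\mathcal O}(\epsilon^{-k/2})$ robust evaluations, and a running time with a smaller exponent would refute the Strong Exponential Time Hypothesis.**

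***Index Terms*—Robust Markov decision process, conservative policy iteration, worst-case kernel, smoothed analysis, fine-grained complexity.**

## I. Introduction

A robust Markov decision process (MDP) scores a policy under the least favorable transition kernel in an uncertainty set [2], [3]. That kernel depends on the policy, so a learner who updates the policy also changes the environment in which it is judged.

Conservative policy iteration [4] limits the effect of an update by mixing the current policy with a greedy one. Its robust version [1] rests on a bound of the form

$$\eta(\pi')\ \ge\ L_\pi(\pi')-C_1(\beta^2+2\alpha\beta)-C_2(2\alpha^2+\alpha\beta). \tag{1}$$

Here η is the robust return and $L_\pi$ is a local surrogate. The quantity α is the distance between the two policies, and β is the distance between their worst-case kernels. The learner controls α directly, but β is set by the adversary, and [1] gives no estimate of it.

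We therefore ask: *how much β accumulates while the policy moves along one conservative update?* The kernel can oscillate many times even though the policy moves in a straight line. We show that N oscillations can be sustained at a reward resolution of order $N^{-2}$, and at no coarser one.

### A. Contributions

- We bound the expected total movement of the worst-case kernel by a polynomial times $\sqrt{\alpha/\sigma}$ (Theorem 1). No convexity, smoothness or support condition is imposed on the uncertainty set. The direction of the update may depend on the noise through greedy selection.
- We show that the dependence on α/σ is exact. Its exponent cannot be lowered for any fixed nondegenerate divergence ball and discount factor (Theorem 2).
- We show that k/2 is the optimal accuracy exponent for tuning k step sizes, assuming the Strong Exponential Time Hypothesis (SETH) for the lower bound (Theorem 3).

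To our knowledge, neither exponent was previously known.

### B. Related Work

*a) Conservative updates:* Step sizes are obtained from improvement bounds in [4] and [5], and the latter allows them to vary with the state. Exact line search in ordinary MDPs is analyzed in [6]. The work [7] bounds the movement of optimal values along a path of MDPs, whereas we bound the movement of the minimizer. We take η and β from [1] but use none of its theorems. In particular, the convexity of the value in the kernel asserted in [1, Theorem 4] does not hold in general: two consecutive uncertain transitions produce a product of two probabilities.

*b) Smoothed analysis:* Our noise model follows [8], and related models have been applied to policy iteration in [9], [10]. Perturbing an objective usually gives bounds of order 1/σ, as in perturbed-leader methods [11] and successive shortest paths [12]. The closest result is the optimal $\sigma^{-1/2}$ pivot bound of Bach and Huiberts [13], which builds on [14] and likewise balances two finite budgets. They perturb the constraints of a linear program and follow a linear path to a random objective. Here the uncertainty set is arbitrary and unperturbed, the objective is nonlinear along the path, and the path may depend on the noise. Our telescoping of slopes is familiar from the approximation of convex functions [15].

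*c) Nonconvex problems with few parameters:* Step-size selection is a synthesis problem for parametric MDPs, whose complexity classes are studied in [16]. A single nonconvex direction already makes quadratic programming [17] and bilevel linear programming [18] NP-hard. These results do not identify an accuracy exponent. We borrow the encoding of an assignment by the digits of one number, as in [18], and the approximation of a parabola by iterated folds from [19]. Our task is to implement both with a weak adversary and a fixed discount factor, at an arbitrarily small loss in the exponent. Our algorithm adapts the gridding idea of [20].

## II. Preliminaries

### A. Robust reinforcement learning

The MDP has S states, at most A actions per state, rewards $r(s,a)\in[0,1]$, and initial state $s_0$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The uncertainty set $\mathcal U=\times_{s,a}\mathcal U_{s,a}$ is nonempty and compact, and each $u\in\mathcal U$ specifies a kernel $P_u$.

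Let $V_u^\pi$ be the value of π under $P_u$. Put $V^\pi=\min_uV_u^\pi$, $\eta(\pi)=V^\pi(s_0)$, and

$$Q^\pi(s,a)=r(s,a)+\gamma\min_u\sum_{s'}P_u(s'|s,a)V^\pi(s').$$

We call u *worst-case* for π if it attains this minimum at every (s,a). In that case $V_u^\pi=V^\pi$ [2], [3]. A policy is *greedy* for π if it plays only maximizers of $Q^\pi(s,\cdot)$. As in [1],

$$\beta_{u,v}=\max_{s,a,s'}|P_u(s'|s,a)-P_v(s'|s,a)|.$$

### B. Conservative updates and their drift

The update from π toward π′ with step size $\alpha\in(0,1]$ traverses the policies $\pi_t=(1-t)\pi+t\pi'$ for $0\le t\le\alpha$. Its *drift* is

$$\mathcal B(\pi,\pi',\alpha)=\sup_{N=1,2,4,\dots}\ \sum_{i=1}^N\beta_{u_{i-1},u_i},\qquad u_i\text{ worst-case for }\pi_{i\alpha/N}. \tag{2}$$

The rewards are *σ-perturbed* if $r=\bar r+\xi$, where $\bar r$ is any vector with entries in $[0,1-\sigma]$ and the entries of ξ are independent and uniform on $[0,\sigma]$. In all our applications the kernels in (2) are then almost surely unique (Lemma 1).

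### C. Divergence balls

Our main lower bounds use one divergence φ and one radius c at every state-action pair. The ball consists of distributions that are absolutely continuous with respect to the nominal row, so deterministic transitions are not perturbed.

**Assumption 1.** For some rational $p\in(0,1)$, the ball around $(p,1-p)$ is $\{(q,1-q):q_-\le q\le q_+\}$ with $0<q_-<q_+$. The numbers $q_\pm$ can be computed to b bits in time polynomial in b.

Taking p close to 1 verifies this for KL and χ² balls of every rational radius $c>0$, and for total variation balls of rational radius $0<c<1$. We write $\kappa=(q_+-q_-)/2$ and $\bar q=(q_++q_-)/2$.

## III. Square-Root Laws for Conservative Updates

### A. Drift of the worst-case kernel

**Theorem 1.** *Let the rewards be σ-perturbed.*

*(i) If π and π′ are chosen independently of the noise, then*

$$\mathbb E\,\mathcal B(\pi,\pi',\alpha)\le 28\,S^2A^2H^2\sqrt{\alpha/\sigma}.$$

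*(ii) Fix $\pi^1$ and step sizes $\alpha_1,\alpha_2,\dots$ in advance. Let $\hat\pi^j$ be the deterministic greedy policy for $\pi^j$ under the perturbed rewards, with ties broken in a fixed order, and let $\pi^{j+1}=(1-\alpha_j)\pi^j+\alpha_j\hat\pi^j$. Then*

$$\mathbb E\,\mathcal B(\pi^j,\hat\pi^j,\alpha_j)\le 28\,S^2A^2H^2\,(SA^2H)^{j/2}\sqrt{\alpha_j/\sigma}.$$

*Proof.* See Appendix B. □

A change of the kernel bends the robust value both as a function of t and as a function of r. The total bending in t is bounded deterministically, and the expected bending in r is $\mathcal O(1/\sigma)$. The drift is controlled by their geometric mean.

**Theorem 2.** *Fix $\gamma\in(0,1)$. The following bounds hold for every outcome of the noise.*

*(i) For $\alpha\in(0,1]$ and $0<\sigma\le\gamma^2\alpha/9$, there is a six-state robust MDP with polyhedral uncertainty sets, and a policy π with greedy policy π′, such that*

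$$\mathcal B(\pi,\pi',\alpha)\ge\big\lfloor(\gamma/3)\sqrt{\alpha/\sigma}\big\rfloor .$$

*(ii) Fix a ball satisfying Assumption 1 and any $\delta>0$. For all sufficiently small σ, there is a robust MDP with $\mathcal O(\log(1/\sigma))$ states and $\mathcal O(1)$ actions, and two policies differing at one state, such that*

$$\mathcal B(\pi,\pi',1)\ge\sigma^{-1/2+\delta}.$$

*Proof.* See Section IV for (i) and Appendix C for (ii). □

*Consequences for the penalty in (1):* Cut an update into N equal pieces, with N a power of two. The αβ terms then sum to at most $\alpha\mathcal B/N$, and the β² terms sum to at most $\mathcal B$. In the instances of Theorem 2, one row of the kernel jumps between two fixed distributions. The lower bounds therefore also apply, up to a constant, to the sum of the β² terms for all large N. Refining the update removes the first penalty but not the second.

*Role of the assumptions:* Some noise is necessary, since without it the construction in Appendix C has drift $2^{\Omega(S)}$. Theorem 1(ii) keeps one noise vector for the whole run. If the noise is redrawn before each greedy step, every update satisfies the bound with j = 1.

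### B. Choosing the step size

Partition the states into k groups. For $\boldsymbol\alpha\in[0,1]^k$, let $\pi_{\boldsymbol\alpha}$ equal $(1-\alpha_i)\pi+\alpha_i\pi'$ on group i. The *step-size problem* asks for $\boldsymbol\alpha$ that maximizes $\eta(\pi_{\boldsymbol\alpha})$ within $\epsilon\in(0,1/2]$. The case k = 1 is line search. The rewards are not perturbed here.

We use the following consequence of SETH [21]: for no $\delta'>0$ can satisfiability of CNF formulas with ν variables and L clauses be decided in time $2^{(1-\delta')\nu}\mathrm{poly}(\nu,L)$.

**Theorem 3.** *Fix $k\ge1$.*

*(i) The step-size problem can be solved with $\mathcal O\big((H\epsilon^{-1/2}\log(H/\epsilon))^k\big)$ evaluations of η, each to accuracy $\epsilon/\mathrm{polylog}(H/\epsilon)$.*

*(ii) Fix a rational γ, a ball satisfying Assumption 1, and $\delta>0$. Under SETH, no algorithm solves the step-size problem in time $\epsilon^{-k/2+\delta}\,\mathrm{poly}(\text{input size})$. This holds even if π and π′ differ at only 2k states and π′ is greedy for π. Greediness is exact when $q_\pm$ are rational, and otherwise holds up to an error below any prescribed power of ε.*

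*Proof.* See Appendix D. □

For comparison, $\mathcal O(H\log(H/\epsilon))$ robust Bellman updates find an ε-optimal policy among all policies [2]. Without uncertainty, line search maximizes a rational function of degree at most S and takes time polynomial in $\log(1/\epsilon)$. The cost $\epsilon^{-1/2}$ thus arises only when robustness is combined with the restriction to a segment.

## IV. A Six-State Example

We prove Theorem 2(i). Put $N=\lfloor(\gamma/3)\sqrt{\alpha/\sigma}\rfloor\ge1$.

Two absorbing states $\mathbf 0$ and $\mathbf 1$ have base rewards 0 and 1/2. All other base rewards are zero. Only the state x offers a choice: π moves to $\mathbf 0$ and π′ moves to $\mathbf 1$. The two action values differ by $\gamma H/2$ before the perturbation. The noise raises every value by an amount in $[0,\sigma H]$, so π′ stays greedy.

For $a\in[0,1]$, let the distribution $p_a$ move to x with probability $(1-a)/2$, to $\mathbf 1$ with probability $\gamma\alpha a^2/4$, and to $\mathbf 0$ otherwise. At $t=\alpha\tau$, its unperturbed expected next value is

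$$\frac{\gamma\alpha H}{8}\big[2\tau-\tau^2+(\tau-a)^2\big].$$

The states $s_{\rm even}$ and $s_{\rm odd}$ have as uncertainty sets the convex hulls of the $p_{j/N}$, $0\le j\le N$, with j even and j odd respectively. At $s_0$ the adversary may choose any distribution on these two states.

At $\tau=j/N$, the state with the parity of j has the lower value, by $\gamma^2\alpha H/(8N^2)>\sigma H$. The noise cannot reverse this comparison, and by continuity it persists at nearby dyadic τ. The worst-case row at $s_0$ therefore alternates N times between two point masses, and $\mathcal B\ge N$. □

## V. Conclusion

The movement of the worst-case kernel and the cost of choosing a step size both follow square-root laws. We have not optimized the factors in S, A and H. It also remains open whether the growth in j in Theorem 1(ii) is necessary when the noise is never redrawn.

## Appendix A: Useful Lemmas

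### A. Visitation matrices

For a fixed policy π, define matrices indexed by state-action pairs:

$$X_u((s,a),(s',a'))=P_u(s'|s,a)\pi(a'|s'),\qquad G_u=(I-\gamma X_u)^{-1},\qquad M_u=X_uG_u=\frac{G_u-I}{\gamma}.$$

Here $\|\cdot\|$ denotes the largest absolute row sum of a matrix.

**Lemma 1.**

*(i) $M_u$ is nonnegative with row sums H. A worst-case u minimizes every entry of $M_ur$.*

*(ii) $\beta_{u,v}\le4\|M_u-M_v\|$.*

*(iii) For almost every r, the worst-case kernel of π is unique.*

*(iv) Along $\pi_t$ with u fixed, $\|M_u'(t)\|\le2H^2$ and $\|M_u''(t)\|\le8H^3$.*

*Proof.* (i) We have $M_u=\sum_{n\ge0}\gamma^nX_u^{n+1}$ and $M_ur=P_uV_u^\pi$. If u is worst-case, then $P_uV_u^\pi=P_uV^\pi\le P_vV^\pi\le P_vV_v^\pi$ for every v.

(ii) The resolvent identity gives $X_u-X_v=G_u^{-1}(M_u-M_v)G_v^{-1}$. Both outer factors have norm at most 2, and $\beta_{u,v}\le\|P_u-P_v\|=\|X_u-X_v\|$.

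(iii) By (i), row (s,a) of a worst-case $M_u$ is a supergradient of the concave function $r\mapsto\min_v(M_vr)(s,a)$. Supergradients are unique almost everywhere. Now apply (ii).

(iv) We have $M'=GX'G$ and $M''=2\gamma GX'GX'G$, with $\|X'\|\le2$ and $\|G\|=H$. □

### B. Policies that depend on the noise

A *rule* is a measurable map from the cube of perturbed rewards to a finite set of policies, or of pairs of policies. Fix a coordinate and draw all the others at random. This gives an axis-parallel segment of length σ. Suppose that, after deleting finitely many points, the segment splits into open intervals on which the rule is constant. The rule has *index at most R* if, for every coordinate, the expected number of intervals is at most R.

**Lemma 2.** *If $\pi(r)$ has index at most R and $\hat\pi(r)$ is its greedy policy, with ties broken in a fixed order, then $(\pi,\hat\pi)$ has index at most $SA^2HR$.*

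*Proof.* Fix a state s and actions $a\ne a'$. Let $\mathcal C$ be the set of rewards on which $\pi(r)$ equals a given policy ϖ. For all real reward vectors define $\Delta(r)=Q^\varpi(s,a)-Q^\varpi(s,a')$. Both terms are nondecreasing and H-Lipschitz in each coordinate, so Δ is H-Lipschitz in each coordinate.

Choose $\theta\in[0,1]$ with $\theta\varpi(a|s)=(1-\theta)\varpi(a'|s)$, and set $v=\theta e_{s,a}-(1-\theta)e_{s,a'}$. Moving r along v leaves $V^\varpi$ unchanged, so $\Delta(r+xv)=\Delta(r)+x$. Hence, for $\tau>0$,

$$\begin{aligned}\mathrm{vol}(\mathcal C\cap\{|\Delta|<\tau\})&\le \mathrm{vol}(\mathcal C\cap\{\Delta\le\tau\})-\mathrm{vol}((\mathcal C+2\tau v)\cap\{\Delta\le\tau\})\\&\le\mathrm{vol}(\mathcal C\setminus(\mathcal C+2\tau v)).\end{aligned}$$

Split the translation into two axis-parallel translations, of total length 2τ. Translating an interval by x uncovers length at most |x|. Summing over all the sets $\mathcal C$, and using on each its own Δ, gives

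$$\Pr(|\Delta|<\tau)\le2\tau R/\sigma.$$

On a random axis-parallel segment, let Z count the zeros of Δ inside the intervals on which π is constant. For small τ, each zero is the center of an interval of length $2\tau/H$ on which $|\Delta|<\tau$. Thus

$$Z\le\liminf_{\tau\downarrow0}\frac H{2\tau}\,\mathrm{length}\{|\Delta|<\tau\},$$

and Fatou's lemma yields $\mathbb EZ\le HR$. Delete these zeros for every s and every pair of actions. Both policies are constant on the remaining intervals, whose expected number is at most $R\big(1+HS\binom A2\big)\le SA^2HR$. □

### C. Computing with a weak adversary

A *circuit* is an acyclic graph that computes functions $[0,1]^k\to[0,1]$ from the constants 0 and 1. It has three kinds of nodes:

- a *mixer* takes a fixed convex combination of its arguments;
- a *coin* maps (g,h) to $\bar qg+(1-\bar q)h-\kappa|g-h|$;
- a *switch* of group i maps (g,h) to $(1-\alpha_i)g+\alpha_ih$.

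The constants have depth 0. The input $\alpha_i$ is a switch applied to (0,1). By inserting one-argument mixers, we arrange that a node of depth d reads only nodes of depth d − 1.

**Lemma 3.** *Under Assumption 1, such a circuit defines a robust MDP and policies π, π′ that differ only at switches. A node of depth d computing g has robust value $\gamma^dHg(\boldsymbol\alpha)/2$ under $\pi_{\boldsymbol\alpha}$.*

*Proof.* The constants become absorbing states with rewards 0 and 1/2, and all other rewards are zero. A mixer has one deterministic action per argument, which both policies play with the given weight. At a switch, π moves to the first argument and π′ to the second. A coin has a single action with nominal row $(p,1-p)$, and its formula equals $\min_{q\in[q_-,q_+]}[qg+(1-q)h]$. The claim follows by induction on d. □

Circuits cannot subtract, so we represent signed quantities as differences of two nodes. A *network* has inputs $y_0=1$ and $y_i=\alpha_i$ for $1\le i\le k$, followed by units

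$$y_j=-|z_j|,\qquad z_j=\sum_{i<j}a_{ji}y_i\qquad(j>k).$$

Units whose coefficients all vanish are discarded. Inputs have level 0, and a unit is one level above the highest one it reads. Put $E_{ji}=|a_{ji}|/\kappa$, with zero rows for the inputs. Define *masses* by $C_i=1$ for inputs and $C_j=\sum_iE_{ji}C_i$ for units.

**Lemma 4.** *There is a circuit with four nodes per unit before padding, and with no switches other than the inputs, that has the following properties.*

*(i) A unit j of level d has a coin whose arguments have depth at most 2d and differ by $z_j/(\kappa C_j)$.*

*(ii) Suppose that weights $w_i\ge0$ satisfy*

$$\sum_jw_j|a_{ji}|\le\frac\kappa2\,w_i\quad\text{for all }i. \tag{3}$$

*Then one further mixer computes $\sum_iw_iy_i\big/\big(2\sum_{i\le k}w_i\big)$.*

*Proof.* (i) We build nodes $U_j,U_j'$ with $U_j'-U_j=y_j/C_j$. For an input take $U_i=0$ and $U_i'=y_i$. For a unit j, the numbers $\theta_i=E_{ji}C_i/C_j$ sum to one. Define the mixers

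$$g_j=\sum_{a_{ji}>0}\theta_iU_i'+\sum_{a_{ji}<0}\theta_iU_i,\qquad h_j=\sum_{a_{ji}>0}\theta_iU_i+\sum_{a_{ji}<0}\theta_iU_i'.$$

Then $g_j-h_j=z_j/(\kappa C_j)$. Let $U_j=\bar qg_j+(1-\bar q)h_j$, and let $U_j'$ be the coin applied to $(g_j,h_j)$.

(ii) By construction, $C_jU_j=\sum_iE_{ji}(C_iU_i+\vartheta_{ji}y_i)$ with $\vartheta_{ji}\in\{\bar q,1-\bar q\}$. Therefore $C_jU_j=\sum_{i<j}B_{ji}y_i$ for a matrix B with $0\le B\le E+E^2+\cdots$ entrywise. Condition (3) says that $wE\le w/2$, and so $wB\le w$.

Define $\lambda_i=w_i-\sum_{j>i}\lambda_jB_{ji}$ by downward recursion. Inductively $0\le\lambda_i\le w_i$, and

$$\sum_i\lambda_iC_iU_i'=\sum_iw_iy_i .$$

The recursion for the masses gives $w\cdot C=\sum_{i\le k}w_i+wEC\le\sum_{i\le k}w_i+\tfrac12w\cdot C$. Hence $\sum_i\lambda_iC_i\le2\sum_{i\le k}w_i$. Divide by this bound and put the unused weight on the constant 0. □

### D. A folding map

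Fix an integer $K>4/\kappa$, so that $K>8$. For an integer $m\ge2$, set

$$\zeta=\frac1{Km},\qquad\omega=\frac{1-\zeta}{2(m-1)}\in\Big[\frac1{2m},\frac1m\Big].$$

The *blocks* are the intervals $[2\omega i,2\omega i+\zeta]\subset[0,1]$ for $0\le i<m$. They are separated by gaps of length $\rho=2\omega-\zeta\ge\max\{2\zeta,1/(2m)\}$. Let $\mathcal E$ be the set of their 2m endpoints.

Let $T:\mathbb R\to[0,1]$ be the continuous map that sends each block affinely onto [0,1], with alternating orientation, and is locally constant elsewhere.

Suppose that $\chi:\mathbb R\to[0,1]$ is continuous, affine between consecutive points of $\mathcal E$, and constant on each side of [0,1]. Comparing slopes gives

$$\chi(x)=b_0+\sum_{e\in\mathcal E}b_e|x-e|, \tag{4}$$

where $b_e$ is half the slope jump at e and the constant term $b_0\in[0,1]$ is the mean of the two outer values. For $\chi=T$, every coefficient in the sum has magnitude $1/(2\zeta)$.

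Next let $\psi(x)=\omega\sum_{e\in\mathcal E}(e-|x-e|)$. It vanishes at 0, starts with slope $1-\zeta$, and loses 2ω of slope at each later endpoint. It is therefore the piecewise linear interpolant of $x(1-x)$ at $\mathcal E$. Between consecutive endpoints e and e′, the interpolation error is $(x-e)(e'-x)$. Let Γ equal this error on gaps and zero on blocks. Since $T\in\{0,1\}$ on gaps,

$$x(1-x)=\psi(x)+\Gamma(x)+\zeta^2\,T(x)(1-T(x)),\qquad x\in[0,1]. \tag{5}$$

## Appendix B: Proof of Theorem 1

We prove the following for every rule $(\pi,\pi')$ of index at most R:

$$\mathbb E\,\mathcal B(\pi,\pi',\alpha)\le28\,S^2A^2H^2\sqrt{R\alpha/\sigma}. \tag{6}$$

Part (i) is the case R = 1. In part (ii), $\pi^{j+1}$ is a function of $(\pi^j,\hat\pi^j)$, so Lemma 2 and induction give $R=(SA^2H)^j$.

Fix N and put $h=\alpha/N$ and $t_i=ih$. Fix also a row, and let $m_u(t)$ be that row of $M_u(t)$. Write

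$$x_i=m_{u_{i-1}}(t_i),\qquad y_i=m_{u_i}(t_i),\qquad D_i=\langle x_i-y_i,r\rangle\ge0 .$$

*a) Bending along the update:* Let $g_u(t)=\langle m_u(t),r\rangle$. Lemma 1(i) gives $g_{u_{i-1}}(t_{i-1})\le g_{u_i}(t_{i-1})$. Together with Lemma 1(iv), this yields

$$\begin{aligned}D_i&\le[g_{u_{i-1}}(t_i)-g_{u_{i-1}}(t_{i-1})]-[g_{u_i}(t_i)-g_{u_i}(t_{i-1})]\\&\le h\,[g_{u_{i-1}}'(t_{i-1})-g_{u_i}'(t_i)]+8H^3h^2 .\end{aligned}$$

The slopes telescope. For every outcome of the noise,

$$\sum_iD_i\le h(4H^2+8H^3\alpha)\le12H^3\alpha/N. \tag{7}$$

*b) Bending in the reward:* With $(\pi,\pi')$ held fixed, define $F_i(z)=\min_u\langle m_u(t_i),z\rangle$ for all real vectors z. Fix a coordinate l and $\tau>0$, and set

$$J_i=2F_i(r)-F_i(r+\tau e_l)-F_i(r-\tau e_l).$$

For either choice of sign, we have $F_i(r\pm\tau e_l)\le\langle x_i,r\pm\tau e_l\rangle$ and $F_i(r\mp\tau e_l)\le\langle y_i,r\mp\tau e_l\rangle$. Add these inequalities and use $F_i(r)=\langle y_i,r\rangle$. The better choice of sign gives

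$$\tau\,|x_i(l)-y_i(l)|\le D_i+J_i. \tag{8}$$

Now condition on all coordinates except $r_l$. Let (a,b) be an interval on which the rule is constant, so that $F_i$ is a single function there. Let $d(r_l)=F_i(r)-F_i(r-\tau e_l)$, which lies in $[0,H\tau]$ for every real $r_l$. Then

$$\int_a^bJ_i\,dr_l=\int_a^b[d(z)-d(z+\tau)]\,dz=\int_a^{a+\tau}d(z)\,dz-\int_b^{b+\tau}d(z)\,dz\le H\tau^2 .$$

Summing over the intervals and averaging gives

$$\mathbb EJ_i\le RH\tau^2/\sigma. \tag{9}$$

*c) Combining the bounds:* By (7)–(9),

$$\mathbb E\sum_i|x_i(l)-y_i(l)|\le\frac{12H^3\alpha}{N\tau}+\frac{NRH\tau}\sigma .$$

The minimum over τ is $2\sqrt{12}\,H^2\sqrt{R\alpha/\sigma}\le7H^2\sqrt{R\alpha/\sigma}$, which does not depend on N. Sum over the at most $S^2A^2$ choices of row and coordinate, and apply Lemma 1(ii) at each policy $\pi_{t_i}$. This bounds the expectation of each sum in (2) by the right side of (6). Those sums are nondecreasing when N is doubled, so monotone convergence proves (6). □

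## Appendix C: Proof of Theorem 2(ii)

Take k = 1, $x_1=t$ and $x_{j+1}=T(x_j)$. By (4), the functions $-|x_j-e|$, for $j\le n$ and $e\in\mathcal E$, form a network. Add a last unit with $z=x_{n+1}-1/2$.

Each unit reads only the preceding level and the constant. Lemmas 3 and 4 therefore give an MDP with $\mathcal O(mn)$ states and $\mathcal O(m)$ actions, whose only switch is the input. Let $s_0$ be the coin of the last unit.

Masses at level 1 are at most $2/\kappa\le\zeta^{-2}$. Each further level multiplies this bound by at most $(1+m/\zeta)/\kappa\le\zeta^{-2}$. The last mass is therefore at most $\zeta^{-2(n+1)}$.

The iterate $T^n$ crosses [0,1] exactly $m^n$ times. Hence there are $m^n+1$ increasing values of t at which z alternates between $-1/2$ and $1/2$. By Lemmas 3 and 4(i), the values of the two successors of $s_0$ differ there by at least $H(\gamma\zeta)^{2(n+1)}/2$, with alternating sign.

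If $2\sigma<(\gamma\zeta)^{2(n+1)}$, these signs survive the noise, also at nearby dyadic points. The worst-case probability at $s_0$ then alternates between $q_-$ and $q_+$, so

$$\mathcal B\ge2\kappa m^n.$$

Choose the largest admissible n. Then $n=\mathcal O(\log(1/\sigma))$, and

$$m^{n+2}\ge(2\sigma)^{-\frac{\log m}{2\log(Km/\gamma)}} .$$

Since K does not depend on m, we can fix m so that the fraction in the exponent exceeds $1/2-\delta/2$. The remaining constant is absorbed for small σ. □

## Appendix D: Proof of Theorem 3

### A. The upper bound

Substitute $\alpha_i=\sin^2\theta_i$ and write $f(\theta)=\eta(\pi_{\boldsymbol\alpha})$. Norms in this subsection are Euclidean.

Implement the policy by drawing k independent bits at each time, with means $\alpha_1,\dots,\alpha_k$. For fixed u, the expected n-th reward is then $\langle a,Da\rangle$. Here D is a diagonal matrix with entries in [0,1] that does not depend on θ. The vector $a(\theta)$ is the tensor product of n copies of each $(\cos\theta_i,\sin\theta_i)$.

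Move θ in a unit direction. The factors rotate at speeds $v_j$ with $\sum_jv_j^2=n$. Let $a_j$ and $a_{jl}$ be obtained from a by rotating the indicated factors through a right angle. Together with a, these vectors are orthonormal, and

$$a'=\sum_jv_ja_j,\qquad a''=-na+2\sum_{j<l}v_jv_la_{jl}.$$

Thus $\|a'\|^2=n$ and $\|a''\|\le\sqrt3\,n$. The first two derivatives of $\langle a,Da\rangle$ are therefore bounded by $2\sqrt n$ and 6n. Summing with weights $\gamma^{n-1}$ and minimizing over u shows that f is $2H^2$-Lipschitz, and that

$$\tilde f(\theta)=f(\theta)-3H^2\|\theta-\theta_0\|^2$$

is concave for every $\theta_0$.

Cover $[0,\arcsin 1]^k$ by $\mathcal O((H/\sqrt\epsilon)^k)$ cubes of side $\sqrt{\epsilon/(2k)}/H$. On the cube centered at $\theta_0$ we have $f-\epsilon/2\le\tilde f\le f$. It suffices to maximize each $\tilde f$ on its cube and return the best point found.

In one dimension, use ternary search with evaluation error $\epsilon'$. By concavity, each round lowers the maximum over the surviving interval by at most $2\epsilon'$. After $R=\mathcal O(\log(H/\epsilon'))$ rounds, an evaluation at a surviving point estimates the maximum within $(2R+2)\epsilon'$. Partial maximization preserves concavity, so the search can be nested k times. This uses $\mathcal O(R^k)$ evaluations per cube and has error $\mathcal O(R^k\epsilon')$. Taking $\epsilon'=\epsilon/\mathrm{polylog}(H/\epsilon)$ proves (i).

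### B. The lower bound

We first assume that $q_\pm$ are rational.

*a) Encoding a formula:* Take a CNF formula with ν variables and L clauses. Let b be a constant to be chosen later, and put $m=2^b$ and $n=\lceil\nu/(kb)\rceil$. After padding, split the variables into kn packets (i,j) of size b. Identify the assignments of each packet with the m blocks. Set

$$x_{i,1}=2\alpha_i-1,\qquad x_{i,j+1}=T(x_{i,j}).$$

For a clause ℓ, let $\chi_{\ell,i,j}$ equal 1 on the blocks whose assignment to packet (i,j) makes a literal of ℓ true, and 0 on the other blocks. Extend it affinely across gaps and by constants outside [0,1]. Its coefficients in (4) have magnitude at most m. With $\mu=\zeta^{2n}/L$, define

$$z_\ell=\sum_{i,j}\chi_{\ell,i,j}(x_{i,j})-1,\qquad F=\sum_{i,j}\zeta^{2(j-1)}\psi(x_{i,j})+2\mu\sum_\ell\min(z_\ell,0),$$

where j runs from 1 to n. Let $\Phi=F-\sum_ix_{i,1}(1-x_{i,1})$. On $[1/2,1]^k$, iterating (5) gives

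$$\Phi=2\mu\sum_\ell\min(z_\ell,0)-\sum_{i,j}\zeta^{2(j-1)}\Gamma(x_{i,j})-\zeta^{2n}\sum_ix_{i,n+1}(1-x_{i,n+1})\le0. \tag{10}$$

Suppose the formula is satisfiable. Set $x_{i,n+1}=0$ and invert T successively on the blocks of a satisfying assignment. This produces a point with $\Phi=0$.

Suppose it is unsatisfiable. Round each $x_{i,j}$ to its nearest block, separately, inside the first sum of (10). A rounding by distance d changes that term by at most $2\zeta^{2n}d/\rho$. The corresponding Γ term is at least $\zeta^{2n-2}d\rho/2$, which is no smaller because $\rho\ge2\zeta$. The rounded assignment violates a clause, so $\Phi\le-2\mu$ throughout $[1/2,1]^k$.

*b) Computing F:* Since $z_\ell\le kn$, we have $2\min(z_\ell,0)=kn-|z_\ell|-|z_\ell-kn|$. Up to a constant, F is therefore a weighted sum of network units. The unit $-|x_{i,j}-e|$ has weight $w=\omega\zeta^{2(j-1)}$, and each of the 2L clause units has weight μ.

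We check (3). No unit reads a clause unit. For the unit $-|x_{i,j}-e|$, the left side of (3) is at most

$$2m\cdot\frac{\omega\zeta^{2j}}{2\zeta}+2L\mu m\le(m\zeta+4m^2\zeta^2)\,w\le\frac{\kappa w}2 .$$

For each input $\alpha_i$ it is $4m\omega\le4$. For the constant input it is at most $4k/(1-\zeta^2)+4kn\zeta^{2n}\le6k$. So (3) holds if every input has weight $W=3kK$.

By Lemma 4, a node of depth at most 2n + 4 computes $(F+W\sum_i\alpha_i)/(2(k+1)W)$ plus a constant. This function is nondecreasing in each $\alpha_i$, because mixers and coins are monotone.

*c) Adding the parabola:* Choose a constant J with $\Lambda=(q_+/q_-)^J>2W+16$. Put $\lambda=q_-^J$ and $y=\alpha_i-1/2$. Starting from $\alpha_i$, apply J coins in succession, each with second argument 1/2. The result is

$$f_i=\tfrac12+\lambda\min(y,\Lambda y).$$

Let $g_i=\tfrac12+\lambda(5y-W-5)$. At $\alpha_i=0$ we have $g_i>f_i\ge0$, and at $\alpha_i=1$ we have $g_i<1$. Since $g_i$ is affine and increasing, it is a mixer of 0, 1 and $\alpha_i$. A second switch of group i computes $(1-\alpha_i)f_i+\alpha_ig_i$. Expanding shows that, up to a constant, this is λ times

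$$-x_{i,1}(1-x_{i,1})-W\alpha_i-(\Lambda-1)(1-\alpha_i)(\tfrac12-\alpha_i)_+ .$$

Mix these k switches with the node from step b), using weights proportional to $1/\lambda$ and $2(k+1)W$. Up to a known additive constant and a fixed positive factor, the output is

$$\Psi=\Phi-(\Lambda-1)\sum_i(1-\alpha_i)(\tfrac12-\alpha_i)_+ .$$

Raise a coordinate from $1/2-d$ to 1/2. Then F falls by at most Wd, and the parabola term of Φ falls by at most 4d. The last term of Ψ rises by at least $(\Lambda-1)d/2>(W+4)d$. Hence Ψ attains its maximum in $[1/2,1]^k$, where it equals Φ. That maximum is 0 for a satisfiable formula and at most $-2\mu$ otherwise.

*d) Making the direction greedy:* Apply Lemma 3, with $s_0$ the output node. At $\boldsymbol\alpha=0$, the second argument is strictly better at all 2k switches.

At each mixer s, subtract $Q^\pi(s,a)-V^\pi(s)$ from $r(s,a)$. These corrections average to zero under the mixer's weights, so no $V^{\pi_{\boldsymbol\alpha}}$ changes. All actions of a mixer now tie under π, and hence π′ is greedy. The map $r\mapsto1/2+r/H$ returns the rewards to [0,1].

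*e) Running time:* The instance has polynomially many states. Its weights solve triangular rational systems of polynomial size, so it can be built in polynomial time. Its depth is $2n+\mathcal O(1)$.

The optimal returns in the two cases are therefore separated by at least 4ε for some $\epsilon=\Theta((\gamma\zeta)^{2n}/L)$. Evaluating the circuit at an ε-optimal point, rounded to polynomially many bits, decides satisfiability. Moreover,

$$\epsilon^{-k/2}=\mathcal O\big(L^{k/2}\,2^{\nu(1+\log_2(K/\gamma)/b)}\big).$$

We may assume $\delta<k/2$. Choose b so large that $(1-2\delta/k)(1+\log_2(K/\gamma)/b)<1$. An algorithm with the stated running time then contradicts SETH.

*f) Irrational endpoints:* Carry out the construction with rational numbers within $2^{-P}$ of $q_\pm$. For large P, the strict inequalities defining K and J remain valid. Every node is nonexpansive in its arguments, and restoring the true $q_\pm$ changes each coin formula by at most $2^{-P}$. Every node function therefore changes by at most its depth times $2^{-P}$. A polynomial P makes the resulting errors in values and action values smaller than any prescribed power of ε. This preserves the separation and gives the stated approximate greediness. □
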